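\documentclass[11pt]{article}
\usepackage{amssymb,amsfonts,amsthm,amsmath}
\newcommand{\rr}{{\mathbb R}}
\newcommand{\zz}{{\mathbb Z}}
\newcommand{\calb}{{\mathcal B}}
\newcommand{\calx}{{\mathcal X}}
\newcommand{\caly}{{\mathcal Y}}
\newcommand{\one}{{\mathbf 1}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sign}{sign}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{conj*}{Conjecture}

\title{On Dugu\'e's problem: \\ when a convolution equals a mixture}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rastegar and Roitershtein \cite{rr} left open the description of the characteristic functions with $|\varphi|^2=\re\varphi$, an exceptional case of their characterization of the exponential law. This is the symmetric case of Dugu\'e's problem of finding all pairs of distributions whose convolution equals their mixture. We solve Dugu\'e's problem without assumptions on supports or moments: a renewal measure gives both a necessary and sufficient condition on one distribution and a formula for the other. A non-lattice pair is determined by the mixing weight, one mean, and the part of each law on the side of the origin opposite to its mean. These parts can be small multiples of arbitrary exponentially bounded densities. In the symmetric case we represent every solution by a product formula and show that, for a given positive mean, only the exponential law maximizes the third moment. Finally, we show that the conjecture of \cite{rr}, known to be false for three summands, is false for any number $n\geq 3$ of summands.
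\end{abstract}

\section{Introduction}
\label{intro}

The subject of this paper is the equation
\begin{equation}
\label{dugue}
\varphi(t)\psi(t)=p\varphi(t)+q\psi(t),\qquad t\in\rr,
\end{equation}
where $0<q<1$, $p=1-q$, and $\varphi,\psi$ are the characteristic functions of random variables $X,Y$ with laws $\nu_X,\nu_Y$. If one of the variables is zero almost surely, so is the other. In all other cases we call a solution $(X,Y)$ a \emph{Dugu\'e pair with weight $q$}, and $Y$ a \emph{partner} of $X$. The basic example is $X=pE_1$, $Y=-qE_2$, where $E_1,E_2$ are standard exponential variables.

We say that $X$ has \emph{span} $h>0$ if the smallest closed subgroup carrying $\nu_X$ is $h\zz$, and span $0$ if this subgroup is $\rr$. We write $\lambda_0$ for Lebesgue measure and $\lambda_h$ for $h$ times the counting measure on $h\zz$. \emph{Cram\'er's condition} means that $E(e^{zX})<\infty$ for all real $z$ near zero. A function $g$ is \emph{exponentially bounded} if $|g(x)|\leq Ce^{-c|x|}$ for some $C,c>0$.

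\begin{theorem}
\label{main}
{\rm (i)} Let $(X,Y)$ be a Dugu\'e pair with weight $q$. Then $X$ and $Y$ satisfy Cram\'er's condition and $qE(X)=-pE(Y)\neq 0$. They have the same span $h$, and they have densities with respect to $\lambda_h$ bounded by $1/|E(X)|$ and $1/|E(Y)|$, respectively.

{\rm (ii)} Let $X$ be any random variable of span $h$ which satisfies Cram\'er's condition and has $E(X)>0$. Put $M(z)=E(e^{zX})$ and $q_*=\inf_{z\leq 0}M(z)$. For $q\in(q_*,1)$ let $\gamma$ be the least positive root of $M(-\gamma)=q$, and let $m>0$ be the mean of the probability measure $\eta(dx)=q^{-1}e^{-\gamma x}\nu_X(dx)$. Then $X$ has a partner with weight $q$ if and only if
\begin{equation}
\label{crit}
\sum_{k=1}^\infty \eta^{*k}\leq \frac{1}{m}\lambda_h,
\end{equation}
and in that case
\begin{equation}
\label{partner}
\nu_Y(dx)=pe^{\gamma x}\Big(\frac1m\lambda_h-\sum_{k=1}^\infty\eta^{*k}\Big)(dx).
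\end{equation}
There is no partner with weight $q<q_*$. If $q_*>0$, there is a partner with weight $q_*$ if and only if \eqref{crit} holds for every $q\in(q_*,1)$.
\end{theorem}

We prove this in Section~\ref{pmain}. Since $(-X,-Y)$ is a Dugu\'e pair whenever $(X,Y)$ is, the theorem accounts for all solutions of \eqref{dugue}. Condition \eqref{crit} says that the renewal density of the random walk with steps $\eta$ never exceeds its limiting value $1/m$. For exponential steps the two are equal on $(0,\infty)$. For gamma steps of shape two the renewal density there is $(1-e^{-4x/m})/m$, so this law also has a partner with every weight. Part~(i), applied to projections, shows that every solution in $\rr^d$ is carried by a line.

The problem goes back to Dugu\'e \cite{dugue39,dugue57}, for $q=1/2$. It was studied by Kubik \cite{kubik}, Rossberg \cite{rossberg}, Woli\'nska-Welcz \cite{wolinska} and Krakowiak \cite{krakowiak}, among others. That work provides examples and partial results, notably for $X$ and $Y$ on opposite half-lines, where the solutions are exponential or of geometric type. To our knowledge, the general case has remained open.

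The next theorem shows how large the general solution set is, and why the half-line case is so rigid.

\begin{theorem}
\label{coord}
Fix $q\in(0,1)$ and $h\geq 0$, and consider Dugu\'e pairs with weight $q$, span $h$ and $E(X)>0$. Let $\nu_X^-$ be the restriction of $\nu_X$ to $(-\infty,0)$, and $\nu_Y^+$ the restriction of $\nu_Y$ to $(0,\infty)$.

{\rm (i)} If $h=0$, both laws are determined by $\nu_X^-$, $\nu_Y^+$ and $E(X)$. If $h>0$, they are determined by these data together with $E(X^2)$.

{\rm (ii)} The measures $\nu_X^-$ and $\nu_Y^+$ have exponentially bounded densities with respect to $\lambda_h$. Conversely, let $g_-$ and $g_+$ be any exponentially bounded probability densities with respect to $\lambda_h$, on $(-\infty,0)$ and $(0,\infty)$ respectively. For all sufficiently small $\varepsilon_-,\varepsilon_+\geq 0$ there is a pair with
\[
\nu_X^-=\varepsilon_-g_-\lambda_h,\qquad \nu_Y^+=\varepsilon_+g_+\lambda_h.
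\]
If $q=1/2$, $\varepsilon_-=\varepsilon_+$ and $g_+(x)=g_-(-x)$, the pair can be chosen so that $Y$ has the law of $-X$.
\end{theorem}

The proof is in Section~\ref{pcoord}. We do not find the exact range of $\varepsilon_\pm$ for given $g_\pm$.

Our motivation comes from the identity
\begin{equation}
\label{yanev}
\prod_{k=1}^n\varphi(\mu_kt)=\sum_{k=1}^n\theta_k\varphi(\mu_kt),\qquad \theta_k=\prod_{j\neq k}\frac{\mu_k}{\mu_k-\mu_j},
\end{equation}
which holds for exponential $X$ and any distinct non-zero real $\mu_1,\ldots,\mu_n$. Extending a theorem of Yanev \cite{yanev}, Rastegar and Roitershtein \cite{rr} proved the following converse. If $\varphi$ is infinitely differentiable at zero, satisfies \eqref{yanev}, and
\begin{equation}
\label{core}
\sum_{\substack{k_1,\ldots,k_n\geq 0\\ k_1+\cdots+k_n=j}}\mu_1^{k_1}\cdots\mu_n^{k_n}\neq\mu_1^j+\cdots+\mu_n^j\qquad\text{for all integers } j\geq 2,
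\end{equation}
then $X=0$ almost surely or one of $\pm X$ is exponential. For $n=2$, condition \eqref{core} fails only when $\mu_2=-\mu_1$. In that case \eqref{yanev} is \eqref{dugue} with $q=1/2$ and $\psi(t)=\varphi(-t)$, that is,
\begin{equation}
\label{sym}
|\varphi(t)|^2=\re\varphi(t),\qquad t\in\rr.
\end{equation}
Equivalently, $|X-X'|$ has the law of $|X|$, where $X'$ is an independent copy of $X$.

The question raised in \cite{rr} is whether \eqref{sym} has non-trivial solutions other than exponential and two-point laws. The non-negative solutions were found by Puri and Rubin \cite{puri} and Stadje \cite{stadje}; the only additional ones are lattice laws of geometric type. On the whole line the answer is very different. Every solution has $E(X^2)=2(E(X))^2$, so by Theorem~\ref{coord} a solution with positive mean is determined by its span, its mean and $\nu_X^-$. Moreover, the conditional laws of $X$ given $X<0$ that occur are exactly those with an exponentially bounded density with respect to $\lambda_h$. An elementary example is the density equal to $e^{6x}$ for $x<0$ and to $5(e^{-2x}-e^{-3x})$ for $x>0$, for which
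\[
2\varphi(t)-1=\frac{(2+it)(3+it)(6-it)}{(2-it)(3-it)(6+it)}.
\]

To give the general form of a solution, define for $\alpha,\beta>0$
\begin{equation}
\label{bl}
B_{\alpha,\beta}(z)=\frac{\alpha+z}{\beta-z}\quad\text{if }h=0,\qquad
B_{\alpha,\beta}(z)=\frac{e^{hz}-e^{-h\alpha}}{1-e^{h(z-\beta)}}\quad\text{if }h>0,
\end{equation}
and write $\widehat\chi(t)=\int e^{itx}\chi(dx)$.

\begin{theorem}
\label{symm}
Let $X$ be a solution of \eqref{sym} with span $h$ and $E(X)>0$.

{\rm (i)} Either $X$ is uniform on $\{0,h\}$, or
\begin{equation}
\label{form}
2\varphi(t)-1=B_{\gamma,\gamma}(it)\,\frac{1-\widehat\chi(-t)}{1-\widehat\chi(t)}
\end{equation}
for some $\gamma>0$ and $\chi(dx)=e^{-\gamma x}c(x)\lambda_h(dx)$, where $c$ is a sub-probability density on $(0,\infty)$. Conversely, for $h=0$, any $\gamma>0$ and any non-increasing $c:(0,\infty)\to[0,3\gamma/4]$, formula \eqref{form} defines a characteristic function satisfying \eqref{sym}.

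{\rm (ii)} $E(X^3)\leq 6(E(X))^3$, with equality if and only if $X$ is exponential.
\end{theorem}

This is proved in Section~\ref{psymm}. The measure $\chi$ constructed there vanishes when $X\geq0$, which recovers the theorem of Puri, Rubin and Stadje. By part~(ii), one additional moment condition restores the characterization, although \eqref{core} fails here for every odd $j$.

Rastegar and Roitershtein conjectured that \eqref{core} is unnecessary when $n\geq3$. Salazar \cite{salazar} disproved this for $n=3$, using the Laplace law and $\mu=(1,2,-2/3)$. His example extends to all odd $n$, and the freedom found in Theorem~\ref{coord} takes care of even $n$.

\begin{theorem}
\label{alln}
For every $n\geq3$ there are distinct non-zero real $\mu_1,\ldots,\mu_n$ with the following property.

{\rm (i)} If $n$ is odd, the Laplace law satisfies \eqref{yanev}.

{\rm (ii)} If $n$ is even, every exponentially bounded probability density on $(-\infty,0)$ is the conditional density, given $X<0$, of a solution $X$ of \eqref{yanev} which satisfies Cram\'er's condition and has $E(X)>0$.
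\end{theorem}

The proof is in Section~\ref{palln}. In these examples either \eqref{core} fails for $j=2$ or the set of coefficients is symmetric about the origin. The second possibility does not arise for $n=3$, and we have not been able to decide the following.

\begin{conj*}
For $n=3$, the theorem of \cite{rr} remains true if \eqref{core} is assumed only for $j=2$.
\end{conj*}

\section{Proof of Theorem~\ref{main}}
\label{pmain}

For a measure $\omega$ we write $L_\omega(z)=\int e^{zx}\omega(dx)$, and we denote by $\check\omega$ its reflection in the origin. The unit mass at zero is $\delta$. With $\sigma=\nu_X/q$ and $\tau=\nu_Y/p$, equation \eqref{dugue} becomes
\begin{equation}
\label{st}
\sigma*\tau=\sigma+\tau,\qquad\text{that is,}\qquad(\sigma-\delta)*(\tau-\delta)=\delta.
\end{equation}
In particular, $\varphi$ omits the value $q$ and $\psi=p\varphi/(\varphi-q)$. Hence $\varphi(t)=1$ if and only if $\psi(t)=1$, and the spans coincide.

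\begin{lemma}
\label{strip}
For a Dugu\'e pair, the set $J$ of real $z$ at which both $L_\sigma$ and $L_\tau$ are finite is an open interval $(-\alpha,\beta)$ with $0<\alpha,\beta\leq\infty$, and $qE(X)=-pE(Y)\neq0$. If $E(X)>0$, then $L_\sigma'>0$ on $J$ and $L_\sigma(z)\downarrow1$ as $z\downarrow-\alpha$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{strip}]
Take $X,Y$ independent, and fix $s\in(\max(p,q),1)$. Choose $a>0$ such that $P(|X|\leq a)\geq s$ and $P(|Y|\leq a)\geq s$. For $x\geq0$, the events $\{|X|>x+a,|Y|\leq a\}$ and $\{|Y|>x+a,|X|\leq a\}$ are disjoint. Hence $T(x)=P(|X|>x)+P(|Y|>x)$ satisfies
\[
sT(x+a)\leq P(|X+Y|>x)\leq\max(p,q)\,T(x).
\]
Thus $T$ decays exponentially, and zero is interior to the interval $J$. By \eqref{st},
\begin{equation}
\label{recip}
1/L_\sigma(z)+1/L_\tau(z)=1,\qquad z\in J.
\end{equation}
For $z\in J$ the measures $e^{zx}\sigma(dx)$ and $e^{zx}\tau(dx)$ again satisfy \eqref{st}. After normalization they form a Dugu\'e pair with weight $1/L_\sigma(z)$. The tail estimate applied to this pair shows that $z$ is interior to $J$.

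Differentiating \eqref{recip} gives $L_\sigma'/L_\sigma^2+L_\tau'/L_\tau^2=0$, which at zero reads $qE(X)+pE(Y)=0$. If $L_\sigma'$ vanished at some point of $J$, so would $L_\tau'$, and a second differentiation would give $L_\sigma''/L_\sigma^2+L_\tau''/L_\tau^2=0$ at that point. This is impossible, since both terms are positive. So $E(X)\neq 0$, and if $E(X)>0$, then $L_\sigma'>0>L_\tau'$ on $J$.

In that case $L_\tau(z)\to\infty$ as $z\downarrow-\alpha$. For $\alpha=\infty$ this follows from convexity. For $\alpha<\infty$, both transforms would otherwise remain bounded, and Fatou's lemma would give $-\alpha\in J$. The last claim now follows from \eqref{recip}.
\end{proof}

\begin{lemma}
\label{weights}
Let $0<q<1$. Then $X$ has a partner with weight $q$ if and only if it has one with every weight in $(q,1)$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{weights}]
Suppose that $\psi=p\varphi/(\varphi-q)$ is a characteristic function. For $0<r<1$, so is its geometric compound
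\[
\frac{r\psi}{1-(1-r)\psi}=\frac{(1-q')\varphi}{\varphi-q'},\qquad q'=\frac{q}{q+rp},
\]
and $q'$ runs through $(q,1)$. Conversely, as $q'\downarrow q$ the functions $(1-q')\varphi/(\varphi-q')$ converge uniformly near $t=0$. The corresponding laws are therefore tight, and any limit point satisfies \eqref{dugue}.
\end{proof}

The next lemma rests on Lindley's identity for the minimum of a random walk.

\begin{lemma}
\label{kernel}
Let $(S_k)$ be a random walk with $S_0=0$, whose step law $\eta$ has span $h$ and mean $m\in(0,\infty)$. Put $U=\sum_{k\geq1}\eta^{*k}$ and
\[
G(x)=P\Big(\min_{k\geq1}S_k>x\Big),\qquad K(x)=G(x)\one_{[0,\infty)}(x).
\]
Then $U*K=1-G$ and $\lambda_h*K=m$. If $z>0$ and $L_\eta(z)<\infty$, then
\begin{equation}
\label{lk}
0<\int e^{zx}K(x)\,dx=\frac{L_\eta(z)-1}{L_\eta(z)}\int e^{zx}G(x)\,dx<\infty.
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{kernel}]
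Let $I\leq0$ be a copy of $\min_{k\geq0}S_k$, independent of the walk. Then
\[
G(x)=P(S_1+I>x),\qquad K(x)=P(S_1+I>x)-P(I>x).
\]
By Fubini's theorem $\int K\,dx=m$. If $h>0$, then $K$ is constant on each $[jh,(j+1)h)$. So $\lambda_h*K=m$ in both cases. Since $S_k\to\infty$,
\[
U*K(x)=\sum_{k\geq1}\big(P(S_{k+1}+I>x)-P(S_k+I>x)\big)=1-G(x).
\]
Finally, the two integrals in \eqref{lk} equal $(L_\eta(z)-1)E(e^{zI})/z$ and $L_\eta(z)E(e^{zI})/z$, respectively.
\end{proof}

We now prove part (ii). Let $q_*<q<1$. Since $M(z_0)<q$ for some $z_0<0$, the root $\gamma$ exists, and by convexity $m=M'(-\gamma)/q>0$. Note that $L_\eta(\gamma)=1/q$ and $U=\eta+U*\eta$.

Assume \eqref{crit} and put $\rho=\lambda_h/m-U\geq0$. From $\lambda_h*\eta=\lambda_h$ we obtain
\begin{equation}
\label{rho}
\rho*\eta=\rho+\eta.
\end{equation}
By Lemma~\ref{kernel}, $\rho*K=G$, so \eqref{lk} with $z=\gamma$ gives $L_\rho(\gamma)=1/p$. Thus \eqref{partner} defines a probability measure. Multiplying \eqref{rho} by $e^{\gamma x}$ gives \eqref{st}.

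Conversely, assume that $X$ has a partner with weight $q$. By Lemma~\ref{strip}, $M=qL_\sigma$ exceeds $q$ on $(-\alpha,0]$ and tends to $q$ at $-\alpha$. Hence $\alpha=\gamma$. The measure $\rho(dx)=e^{-\gamma x}\tau(dx)$ satisfies \eqref{rho}, and $L_\rho=L_\eta/(L_\eta-1)$ on $(0,\gamma]$. By \eqref{lk} and the uniqueness of Laplace transforms, $\rho*K=G$ almost everywhere. Therefore $\omega=\rho+U$ satisfies
\[
\omega*\eta=\omega,\qquad \omega*K=1\quad\text{a.e.}
\]
The function $K$ is bounded away from zero on some interval, so $\sup_x\omega([x,x+1])<\infty$.

The Choquet--Deny theorem \cite{cd} states that a bounded continuous function $u$ with $u*\eta=u$ is invariant under translation by every point of the support of $\eta$. (For its use in one-sided characterization problems, see \cite{laurao}.) Applying it to the convolutions of $\omega$ with continuous functions of compact support, we find that $\omega$ is invariant under $\rr$ if $h=0$, and under $h\zz$ if $h>0$. In the latter case $\omega$ is also carried by $h\zz$. So $\omega$ is a multiple of $\lambda_h$, and $\omega*K=1$ forces $\omega=\lambda_h/m$. This gives \eqref{crit} and \eqref{partner}.

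By Lemma~\ref{strip}, the weight of any partner is at least $q_*$. The assertion about $q=q_*$ follows from Lemma~\ref{weights}. This proves (ii).

In part (i) only the claim about densities remains. We may assume $E(X)>0$. By Lemma~\ref{weights}, \eqref{crit} holds for every weight $q'\in(q,1)$. Keeping only its first term gives
\begin{equation}
\label{bound}
\nu_X(dx)\leq\frac{q'}{m}e^{\gamma x}\lambda_h(dx),
\end{equation}
where $\gamma$ and $m$ correspond to $q'$. As $q'\uparrow1$ we have $\gamma\to0$ and $m\to E(X)$, so $\nu_X\leq\lambda_h/E(X)$. The same argument applies to $(-Y,-X)$, which is a Dugu\'e pair with weight $p$. \qed

\section{Proof of Theorem~\ref{coord}}
\label{pcoord}

Part (i) is an index count for a Riemann--Hilbert problem, in the manner of Krein \cite{krein}. For unimodular functions, uniqueness results of this kind are familiar from the work of Adamyan, Arov and Krein \cite{aak}.

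Put $Z=\varphi/q-1$, so that $1/Z=\psi/p-1$. We regard $Z$ as a function on the unit circle by means of
\[
w=e^{iht}\quad\text{if }h>0,\qquad w=\frac{1+it}{1-it}\quad\text{if }h=0.
\]
If $h=0$, then $X$ has a density, so $Z$ is continuous at $w=-1$, with value $-1$.

\begin{lemma}
\label{wind}
The winding number of $Z$ about the origin is one.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{wind}]
Suppose that $Z(t)$ is real and positive. Then $|\varphi|\leq1$ gives $Z(t)\leq p/q$, and $|\psi|\leq1$ gives $1/Z(t)\leq q/p$. So $\varphi(t)=1$, that is, $w=1$. Thus the curve meets the positive half-axis exactly once. It crosses upwards, since $Z'(0)=iE(X)/q$.
\end{proof}

Let $\widetilde Z$ correspond to a second pair with the same data, and put
\[
\Delta_+=Z-\widetilde Z,\qquad\Delta_-=1/\widetilde Z-1/Z.
\]
These are Fourier transforms of $\lambda_h$-integrable functions carried by $[0,\infty)$ and $(-\infty,0]$, respectively, and $\Delta_+=Z\widetilde Z\Delta_-$.

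By the Wiener--L\'evy theorem (see \cite{krein}), a function $1+\widehat f$ with $f\in L^1(\lambda_h)$ which has no zeros and has winding number zero equals $\exp\widehat\xi$ for some $\xi\in L^1(\lambda_h)$. By Lemma~\ref{wind}, this applies to $w^{-2}Z\widetilde Z$. Splitting $\xi$ into its parts $\xi_+$ on $[0,\infty)$ and $\xi_-$ on $(-\infty,0)$, we get
\[
\Delta_+\exp(-\widehat\xi_+)=w^2\Delta_-\exp(\widehat\xi_-),\qquad |w|=1.
\]
The left-hand side extends analytically to $|w|<1$. The right-hand side extends to $|w|>1$, where it is $O(|w|^2)$. Both extensions are continuous up to the circle. By the theorems of Morera and Liouville, they form a polynomial in $w$ of degree at most two.

Since the means agree, this polynomial has a double zero at $w=1$. If $h=0$, it also vanishes at $w=-1$. If $h>0$, the second moments agree and the zero at $w=1$ is triple. In both cases $\Delta_+=0$, which proves (i).

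The first claim in (ii) follows from \eqref{bound}, applied to $(X,Y)$ and to $(-Y,-X)$. For the converse, fix $c>0$ such that $g_\pm(x)=O(e^{-2c|x|})$. Let $\calb$ be the space of real functions, identified with measures by means of $\lambda_h$, with finite norm
\begin{equation}
\label{norm}
\|f\|=\|e^{c|x|}f\|_{L^1(\lambda_h)}+\|e^{c|x|}f\|_{L^\infty(\lambda_h)}.
\end{equation}
It is a Banach algebra under convolution. Let $\Pi_-$ and $\Pi_+$ denote restriction to $(-\infty,0)$ and $(0,\infty)$, and let $\calb_\pm=\Pi_\pm\calb$. For $\xi\in\calb$ put $N(\xi)=\sum_{k\geq1}\xi^{*k}/k!$.

Choose $\alpha_0,\beta\in(0,c)$ with $B_{\alpha_0,\beta}(0)=p/q$, and let $\alpha$ vary near $\alpha_0$. Expanding \eqref{bl} shows that $B_{\alpha,\beta}=L_b$, where $\delta+b$ is a measure on $[0,\infty)$ whose density lies between two positive multiples of $e^{-\beta x}$. Since $1/B_{\alpha,\beta}(z)=B_{\beta,\alpha}(-z)$, we also have $b*b'=\delta$, where $\delta+b'$ is a measure on $(-\infty,0]$ whose density lies between two positive multiples of $e^{\alpha x}$. These bounds are uniform for $\alpha$ near $\alpha_0$. For $\xi\in\calb_-\oplus\calb_+$, the signed measures
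\[
\sigma=\delta+b+b*N(\xi),\qquad\tau=\delta+b'+b'*N(-\xi)
\]
satisfy \eqref{st}. We shall choose $\xi$ so that
\begin{equation}
\label{data}
\Pi_-\sigma=\varepsilon_-g_-/q,\qquad\Pi_+\tau=\varepsilon_+g_+/p.
\end{equation}

For a signed measure $\omega$ on $[0,\infty)$, the operator $T_\omega f=\Pi_-(\omega*f)$ has norm at most $\int e^{-cx}|\omega|(dx)$ on $\calb_-$, and $T_\omega T_{\omega'}=T_{\omega*\omega'}$. In the half-plane $\re z<-\alpha$, the function $1/B_{\alpha,\beta}$ is the absolutely convergent Laplace transform of a signed measure on $[0,\infty)$. Since $c>\alpha$, it follows that $T_b$ is invertible. By reflection, so is the operator $f\mapsto\Pi_+(b'*f)$ on $\calb_+$.

Now $\Pi_-\sigma=T_b\Pi_-N(\xi)$, and similarly for $\Pi_+\tau$. Hence $\xi\mapsto(\Pi_-\sigma,\Pi_+\tau)$ is a smooth map of $\calb_-\oplus\calb_+$ into itself. It vanishes at zero, its derivative there is invertible, and the map and its derivative are jointly continuous in $(\alpha,\xi)$. By the implicit function theorem, \eqref{data} has a unique small solution $\xi$ for all $(\alpha,\varepsilon_-,\varepsilon_+)$ near $(\alpha_0,0,0)$. This solution is continuous in the parameters and vanishes when $\varepsilon_\pm=0$.

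Since $c>\beta$, we have $|b*N(\xi)(x)|\leq C\|N(\xi)\|e^{-\beta x}$ for $x\geq0$. So for small $\varepsilon_\pm\geq0$ the density of $\sigma$ is strictly positive on $[0,\infty)$, and by \eqref{data} it is non-negative elsewhere. In the same way $\tau\geq0$. Also $\int x\,\sigma(dx)$ is close to $B_{\alpha,\beta}'(0)>0$, and
\[
\sigma(\rr)=1+B_{\alpha,\beta}(0)\exp\Big(\int\xi\,d\lambda_h\Big).
\]
As $B_{\alpha,\beta}(0)$ is strictly increasing in $\alpha$, the intermediate value theorem gives, for all small $\varepsilon_\pm$, an $\alpha$ with $\sigma(\rr)=1/q$. Then $\tau(\rr)=1/p$ by \eqref{st}, and $q\sigma$, $p\tau$ are the required laws.

For symmetric data take $\alpha=\alpha_0=\beta$, so that $b'=\check b$. Then $-\check\xi$ also solves \eqref{data}, and uniqueness gives $\xi=-\check\xi$. Hence $\tau=\check\sigma$ and $\sigma(\rr)=2$. \qed

\section{Proof of Theorem~\ref{symm}}
\label{psymm}

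Here $\sigma=2\nu_X$ and $\tau=\check\sigma$, so the interval in Lemma~\ref{strip} has the form $J=(-\gamma,\gamma)$. Suppose first that $\gamma=\infty$. Then $L_\sigma(-\infty)=1$, so $\sigma-\delta$ is a positive measure on $(0,\infty)$. By \eqref{st} it is a unit point mass, and $X$ is uniform on $\{0,h\}$.

Now let $\gamma<\infty$. By Lemma~\ref{strip} and monotone convergence, $\eta(dx)=e^{-\gamma x}\sigma(dx)$ is a probability measure with mean in $[0,\infty)$. Let $\eta_+$ and $\eta_-$ be its weak ascending and strict descending ladder height laws. Then $\eta_+\neq\delta$ is a probability measure on $[0,\infty)$ and $\eta_-$ is a sub-probability measure on $(-\infty,0)$. The Wiener--Hopf factorization \cite[Sections XII.2 and XII.3]{feller} states that
\begin{equation}
\label{wh}
\delta-\eta=(\delta-\eta_+)*(\delta-\eta_-),\qquad\eta_+=\eta*\sum_{k\geq0}\eta_-^{*k}\quad\text{on }[0,\infty).
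\end{equation}
Put $\kappa(dx)=e^{\gamma x}\eta_+(dx)$ and $\check\chi(dx)=e^{\gamma x}\eta_-(dx)$. Since $\eta$ has a density with respect to $\lambda_h$, the measure $\chi$ has the form stated in the theorem, and $\chi(\rr)<1$. By the second formula in \eqref{wh}, $L_\kappa(z)$ converges for $\re z<\gamma$. By the first,
\begin{equation}
\label{whl}
1-L_\sigma(z)=(1-L_\kappa(z))(1-L_\chi(-z)),\qquad|\re z|<\gamma.
\end{equation}

The function $H=(1-L_\kappa)(1-L_\chi)$ is analytic for $\re z<\gamma$ and bounded for $\re z\leq0$. By \eqref{st} and \eqref{whl}, $H(z)H(-z)=1$ for $|\re z|<\gamma$. Thus $H$ has no zeros in this strip, and $|H|=1$ on the imaginary axis. For $\re z<-\gamma$ we have $|L_\kappa|<1$ and $|L_\chi|<1$, so there are no zeros there either. Finally, $H(-\gamma+it)=0$ means that $\widehat\eta_+(t)=1$. This is equivalent to $\widehat\eta(t)=1$, and these zeros are simple because $\eta_+$ has positive mean. Hence $H$ and $B_{\gamma,\gamma}$ have the same zeros in the left half-plane.

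It follows that $F=-H/B_{\gamma,\gamma}$ is analytic, bounded and zero-free for $\re z\leq0$, with modulus one on the boundary. By the Phragm\'en--Lindel\"of principle, $-\log|F|$ is a non-negative harmonic function vanishing on the boundary, so it is a multiple of $\re z$. As $z\to-\infty$ along the real axis, $H(z)\to1-\eta_+(\{0\})>0$ and $B_{\gamma,\gamma}(z)$ tends to a negative number. So the multiple is zero and $F\equiv1$. Substituting $1-L_\kappa=-B_{\gamma,\gamma}/(1-L_\chi)$ into \eqref{whl} gives \eqref{form}.

For the converse we may rescale so that $\gamma=1$. The right-hand side of \eqref{form} has modulus one, which is equivalent to \eqref{sym}, and it equals one at $t=0$. Only positivity needs proof. Put $v=\sum_{k\geq1}c^{*k}$ and $V(x)=1+\int_0^xv$. Then $v=c+c*v\leq\frac34V$, whence $V(x+y)\leq V(x)e^{3y/4}$. The function $1+B_{1,1}/(1-L_\chi)$ is the Laplace transform of
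\[
\kappa(x)=e^{-x}\big(2V(x)-v(x)\big)\geq\tfrac54e^{-x}V(x),\qquad x>0.
\]
Since $B_{1,1}(-1)=0$, we have $\int_0^\infty e^{-y}\kappa(y)\,dy=1$. By \eqref{form}, $2\varphi$ is the Fourier transform of $\sigma=\kappa+\check\chi-\kappa*\check\chi$. For $x>0$ the density of $\sigma$ satisfies
\begin{align*}
\sigma(x)&\geq e^{-x}V(x)\Big(\frac54-\frac32\int_0^\infty e^{-5y/4}\,dy\Big)=\frac1{20}e^{-x}V(x)>0,\\
\sigma(-x)&=e^{-x}\int_0^\infty e^{-y}\kappa(y)\big(c(x)-c(x+y)\big)\,dy\geq0.
\end{align*}
This proves (i).

For (ii), rescale so that $E(X)=1$, and hence $E(X^2)=2$. Define
\[
g(x)=E(x-X)_++P(X\leq x)-x_+,\qquad D(t)=(1-it)\varphi(t)-1.
\]
The function $g$ is non-negative for $x<0$ and equals $E(X-x)_+-P(X>x)$ for $x>0$. By Cram\'er's condition it is exponentially bounded. In the sense of distributions $g''=\nu_X+\nu_X'-\delta$, so $D(t)=-t^2\widehat g(t)$. The expansion $D(t)=i(1-E(X^3)/6)t^3+O(t^4)$ now gives
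\begin{equation}
\label{mom}
\int g(x)\,dx=0,\qquad\int xg(x)\,dx=\frac{E(X^3)}6-1.
\end{equation}
Multiplied by $1+t^2$, equation \eqref{sym} reads $|1+D|^2=\re((1+it)(1+D))$, or $|D|^2=-\re((1-it)D)$. Therefore
\[
|\widehat g(t)|^2=\frac{\re\widehat g(t)}{t^2}+\frac{\im\widehat g(t)}t=\int\Big(\frac{\cos tx-1}{t^2}+\frac{\sin tx}t\Big)g(x)\,dx.
\]
Integrate over $|t|\leq T$ and let $T\to\infty$. Plancherel's theorem and dominated convergence yield $\int g^2\,dx=\frac12\int(\sign x-|x|)g(x)\,dx$. In view of \eqref{mom}, this is the identity
\[
\frac{6-E(X^3)}{12}=\int_{-\infty}^\infty g(x)^2\,dx+\int_{-\infty}^0(1+|x|)g(x)\,dx.
\]
Both integrals are non-negative. Their sum vanishes if and only if $g=0$ almost everywhere, that is, if and only if $\varphi(t)=1/(1-it)$. \qed

\section{Proof of Theorem~\ref{alln}}
\label{palln}

Let $Q(z)=\prod_k(1-\mu_kz)$, so that $1/Q(z)=\sum_k\theta_k/(1-\mu_kz)$. For the Laplace law,
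\[
\varphi(t)=\frac1{(1-it)(1+it)}=\frac12\Big(\frac1{1-it}+\frac1{1+it}\Big),
\]
and \eqref{yanev} is equivalent to $Q(z)+Q(-z)=2$. For odd $n$ take $Q=1+2T_n$, where $T_n$ is the Chebyshev polynomial. As $T_n$ is odd and takes the value $-1/2$ at $n$ distinct non-zero real points, this proves (i).

Now let $n=2r$. We take the coefficients $\pm a_1,\ldots,\pm a_r$, where $a_1=1$, $a_j=j\varepsilon$ for $j\geq2$, and $\varepsilon<1/(4r)$ is a small positive number. The weights in \eqref{yanev} attached to $a_j$ and $-a_j$ both equal
\[
\vartheta_j=\frac12\prod_{l\neq j}\frac{a_j^2}{a_j^2-a_l^2}.
\]
Thus $\vartheta_1=\frac12+O(\varepsilon^2)$, and $\vartheta_j=O(\varepsilon^2)$ for $j\geq2$. Write $D_jf(x)=f(x/a_j)/a_j$. A density $f$ satisfies \eqref{yanev} if and only if the even function
\begin{equation}
\label{res}
D_1(f*\check f)*\cdots*D_r(f*\check f)-\sum_{j=1}^r\vartheta_jD_j(f+\check f)
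\end{equation}
vanishes almost everywhere. Let $\Phi(f)$ be its restriction to $(0,\infty)$. Then $\Phi(f_0)=0$ for $f_0(x)=e^{-x}\one_{(0,\infty)}(x)$.

Let $\calb$ be the space defined by \eqref{norm} with $h=0$ and $c=2$. We use the direct sums
\[
\calx_+=\rr f_0\oplus\calb_+,\qquad\calx=\rr f_0\oplus\calb,\qquad\caly=\rr f_0\oplus\rr\check f_0\oplus\calb,
\]
each equipped with the sum of the norms of its components.

\begin{lemma}
\label{inv}
$\Phi$ is a continuous polynomial map from $\calx$ to $\calx_+$. For small $\varepsilon$, the restriction of $\Phi'(f_0)$ to $\calx_+$ is an isomorphism of $\calx_+$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{inv}]
The constants below do not depend on $\varepsilon$. The function $f_0(x-y)-e^yf_0(x)$ has modulus $e^{y-x}$ for $x$ between $0$ and $y$, and it vanishes elsewhere. Hence translation by $y$ has norm at most $Ce^{2|y|}$ on $\caly$. For $k\in\caly$ and a signed measure $\omega$, it follows that
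\begin{align}
\|k*\omega\|&\leq C\|k\|\int e^{2|y|}|\omega|(dy),\label{e1}\\
\|k*\omega-\omega(\rr)k\|&\leq C\|k'\|\int|y|e^{2|y|}|\omega|(dy),\label{e2}
\end{align}
the latter provided that $k$ is absolutely continuous with $k'\in\caly$. For $j\geq2$ and $k\in\caly$, a change of variables gives
\begin{equation}
\label{e3}
\int\Big(1+\frac{|y|}{\varepsilon}\Big)e^{2|y|}|D_jk(y)|\,dy\leq C\|k\|,\qquad\|D_jk\|\leq\frac C\varepsilon\|k\|.
\end{equation}
Also $k_0:=f_0*\check f_0=(f_0+\check f_0)/2$ lies in $\caly$. Together with \eqref{e1}, this shows that $(f,g)\mapsto f*\check g$ is bounded from $\calx\times\calx$ to $\caly$. The first claim now follows from \eqref{e1} and \eqref{e3}.

Let $g\in\calx_+$ and $k=g*\check f_0+f_0*\check g$. Since $(g*\check f_0)'=g*\check f_0-g$, we have $\|k'\|\leq C\|g\|$, and likewise $k_0'\in\caly$. The derivative at $f_0$, in the direction $g$, of the convolution product in \eqref{res} is
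\[
k*\omega_1+\sum_{j=2}^rk_0*\omega_j.
\]
Here $\omega_1=D_2k_0*\cdots*D_rk_0$ has mass one. For $j\geq2$, the measure $\omega_j$ is obtained from $\omega_1$ by replacing $D_jk_0$ with $D_jk$, and it has mass $2\int g$. By \eqref{e2} and \eqref{e3}, the derivative equals $k+2(r-1)(\int g)k_0+O(\varepsilon\|g\|)$. By \eqref{e3}, the terms with $j\geq2$ in the sum in \eqref{res} contribute $O(\varepsilon\|g\|)$. Restricting to $x>0$, we find that $\Phi'(f_0)g=Ag+O(\varepsilon\|g\|)$, where
\[
Ag(x)=\int_0^\infty g(x+y)e^{-y}\,dy-\frac12g(x)+f_0(x)\int_0^\infty(e^{-y}+r-1)g(y)\,dy.
\]
We have $Af_0=(r-\frac12)f_0$. The first integral defines an operator of norm at most $\int_0^\infty e^{-3y}\,dy=\frac13<\frac12$ on $\calb_+$, so $A$ is also invertible on the quotient $\calx_+/\rr f_0$. Hence $A$ is invertible on $\calx_+$, and so is $\Phi'(f_0)$ for small $\varepsilon$.
\end{proof}

Fix such an $\varepsilon$, and let $g_-$ be an exponentially bounded probability density on $(-\infty,0)$. Equation \eqref{yanev} is invariant under rescaling of $X$, so we may assume that $g_-\in\calb_-$. By Lemma~\ref{inv} and the implicit function theorem, for small $s>0$ there is $g_s\in\calx_+$ with $\|g_s\|=O(s)$ such that
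\[
f=f_0+g_s+sg_-
\]
satisfies $\Phi(f)=0$. Since $|g_s|\leq\|g_s\|f_0$, we have $f\geq0$ for small $s$. Integrating \eqref{res} and using $\sum_k\theta_k=1$ gives $(\int f)^n=\int f$. As $\int f>0$, it follows that $\int f=1$. Thus $f$ is an exponentially bounded probability density satisfying \eqref{yanev}. Its mean is close to one, and its restriction to $(-\infty,0)$ is $sg_-$. \qed

\begin{thebibliography}{99}

\bibitem{aak}
V.~M. Adamyan, D.~Z. Arov and M.~G. Krein, Infinite Hankel matrices and generalized Carath\'eodory--Fej\'er and I.~Schur problems, \emph{Funct. Anal. Appl.} \textbf{2} (1968), 269--281.

\bibitem{cd}
G.~Choquet and J.~Deny, Sur l'\'equation de convolution $\mu=\mu*\sigma$, \emph{C. R. Acad. Sci. Paris} \textbf{250} (1960), 799--801.

\bibitem{dugue39}
D.~Dugu\'e, Sur les fonctions m\'eromorphes transform\'ees de Fourier de fonctions monotones, \emph{C. R. Acad. Sci. Paris} \textbf{208} (1939), 1547.

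\bibitem{dugue57}
D.~Dugu\'e, \emph{Arithm\'etique des lois de probabilit\'es}, M\'em. Sci. Math. 137, Gauthier-Villars, 1957.

\bibitem{feller}
W.~Feller, \emph{An Introduction to Probability Theory and Its Applications}, Vol.~II, 2nd ed., Wiley, 1971.

\bibitem{krakowiak}
W.~Krakowiak, Remarks about the Dugu\'e problem, \emph{Probab. Math. Statist.} \textbf{23} (2003), 93--104.

\bibitem{krein}
M.~G. Krein, Integral equations on a half-line with kernel depending on the difference of the arguments, \emph{Uspekhi Mat. Nauk} \textbf{13} (1958), no.~5, 3--120.

\bibitem{kubik}
L.~Kubik, Sur un probl\`eme de M.~D. Dugu\'e, \emph{Comment. Math. (Prace Mat.)} \textbf{13} (1969), 1--2.

\bibitem{laurao}
K.~S. Lau and C.~R. Rao, Integrated Cauchy functional equation and characterizations of the exponential law, \emph{Sankhy\=a Ser. A} \textbf{44} (1982), 72--90.

\bibitem{puri}
P.~S. Puri and H.~Rubin, A characterization based on the absolute difference of two i.i.d. random variables, \emph{Ann. Math. Statist.} \textbf{41} (1970), 2113--2122.

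\bibitem{rr}
R.~Rastegar and A.~Roitershtein, On a characterization of exponential and double exponential distributions, 2022, arXiv:2203.10495.

\bibitem{rossberg}
H.~J. Rossberg, Characterization of the exponential and the Pareto distributions by means of some properties of the distributions which the differences and quotients of order statistics are subject to, \emph{Math. Operationsforsch. Statist.} \textbf{3} (1972), 207--216.

\bibitem{salazar}
D.~S.~P. Salazar, Bernstein functions at work: coalescents, copulas, and subordination, 2026, arXiv:2607.04467, Section~6.3.

\bibitem{stadje}
W.~Stadje, A characterization of the exponential distribution involving absolute differences of i.i.d. random variables, \emph{Proc. Amer. Math. Soc.} \textbf{121} (1994), 237--243.

\bibitem{wolinska}
A.~Woli\'nska-Welcz, On a solution of the Dugu\'e problem, \emph{Probab. Math. Statist.} \textbf{7} (1986), 169--185.

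\bibitem{yanev}
G.~P. Yanev, Exponential and hypoexponential distributions: some characterizations, \emph{Mathematics} \textbf{8} (2020), 2207.

\end{thebibliography}

\end{document}
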